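# A Short Proof of Numata's Theorems on the Optimum Relaxed Schedule for Unrelated Processors

Claude

*Autonomous unpublished manuscript*

**Abstract** The linear programming relaxation of the problem of scheduling $n$ independent tasks with positive processing times on $m$ unrelated processors, so as to minimize the maximum completion time, is considered. Numata represented the tasks as points of a simplex. He proved that some division of the simplex into $m$ cones with a common vertex gives equal loads to all processors, when tasks on boundaries are suitably shared, and that every such partition is optimum. Both theorems are proved here in full by a short self-contained argument. Existence follows from one extremal choice, one rescaling of weights and one transfer of part of a task. Optimality follows from a standard inequality. No duality, separation or fixed point theorem is used, and no exchange along paths or cycles is needed.

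## 1. Introduction

Let $T_1,\dots,T_n$ be independent tasks and $P_1,\dots,P_m$ unrelated processors, where $T_i$ takes time $\mu_{ij}>0$ on $P_j$. In the relaxed scheduling problem each task may be split among the processors, and the largest load is to be minimized. Relaxations of this kind underlie the approximation algorithms of Potts [11] and Lenstra et al. [9].

Numata [10] described the optimum relaxed solution by a division of the unit simplex into cones. In effect, each processor receives a weight, each task goes only where its weighted time is least, and all loads are equal. The difficulty is to show that such weights exist. Numata gave two proofs. One, suggested by Iri, takes the weights from the duality theorem of linear programming. The other is a long induction in which a group of loads must be equalized again after every transfer.

The same geometry occurs in fair division, where Barbanel [1] and Dall'Aglio et al. [5] relate it to supporting hyperplanes. A further proof can be assembled from two known facts. Cohen et al. [4, Section 5] note that an optimum schedule has equal loads, since otherwise work could be moved away from the busiest processors. It follows that an optimum schedule is Pareto optimal. Brânzei and Sandomirskiy [3] then supply the weights, by showing that a Pareto optimal allocation has no profitable trading cycle and deriving weights from the absence of such cycles.

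The duality, hyperplane and cycle arguments all start from an optimum schedule and then have to find its weights. In this paper we minimize only over schedules that already have weights. The easy argument for equal loads can be carried out inside this class, at the cost of one rescaling, so the step of finding weights disappears.

The local move we use is not new. Changing a group of weights until a tie appears, and then transferring a task, goes back in additive form to Kuhn's Hungarian method [8]. It occurs in Operations 1 and 2 of [10], and in the algorithms of Barman et al. [2] and Freeman et al. [6] for indivisible items. The closest existence argument known to us is that of Geiß et al. [7]. They obtain Voronoi regions of prescribed measure by minimizing an error function over a compact set of weights and then adjusting the weights of the most overfull regions. Our contribution is an extremal choice under which a single local move proves Numata's existence theorem.

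Section 2 fixes the notation, Section 3 states the two theorems, and Section 4 proves them. Section 5 gives two consequences of the proofs. No result of the works cited above is used.

## 2. Preliminaries

Throughout, $m,n\ge1$ and, as in [10], all $\mu_{ij}$ are positive. A *partition* of the tasks is an $n\times m$ matrix $x=(x_{ij})$ with

$$x_{ij}\ge0,\qquad \sum_{j=1}^m x_{ij}=1\quad(i=1,\dots,n),$$

where $x_{ij}$ is the portion of $T_i$ given to $P_j$. The *load* of $P_j$ and the *length* of $x$ are

$$L_j(x)=\sum_{i=1}^n\mu_{ij}x_{ij},\qquad \operatorname{length}(x)=\max_j L_j(x).$$

The relaxed problem is to find a partition of minimum length. Such a partition is called *optimum*.

Each task is represented in the unit simplex

$$\mathcal A_{m-1}=\Bigl\{\xi\in\mathbf R^m \Bigm| \xi_j\ge0,\ \sum_j\xi_j=1\Bigr\}$$

by its *image* $\varphi(T_i)=(\mu_{i1},\dots,\mu_{im})/\sum_j\mu_{ij}$.

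## 3. Definitions and Theorems

A point $\vec\alpha\in\mathcal A_{m-1}$ determines the cones

$$\mathcal C_j(\vec\alpha)=\{\xi\in\mathcal A_{m-1}\mid \alpha_k\xi_j\le\alpha_j\xi_k\ \text{ for all }k\},\qquad j=1,\dots,m.$$

These are the cones of [10], written with denominators cleared. A partition $x$ is *$\vec\alpha$-simple* if

$$x_{ij}>0\ \Longrightarrow\ \varphi(T_i)\in\mathcal C_j(\vec\alpha).\tag{3.1}$$

Thus a task whose image lies in just one cone goes wholly to the corresponding processor. A task whose image lies in several cones may be shared among their processors in any proportions. A partition is *even* if $L_1(x)=\dots=L_m(x)$.

**Theorem 1** (Numata [10]). *For any positive processing times, there exist a point $\vec\alpha\in\mathcal A_{m-1}$ with positive coordinates and a partition that is $\vec\alpha$-simple and even.*

**Theorem 2** (Numata [10]). *For any positive processing times and any $\vec\alpha\in\mathcal A_{m-1}$, every $\vec\alpha$-simple and even partition is optimum.*

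It is convenient to work with the reciprocals of the $\alpha_j$. A *weight vector* is a vector $w$ of $m$ positive numbers. We say that $w$ *supports* $x$ if

$$x_{ij}>0\ \Longrightarrow\ w_j\mu_{ij}\le w_k\mu_{ik}\quad\text{for all }k.\tag{3.2}$$

If $\vec\alpha$ has positive coordinates, then (3.1) is exactly (3.2) with $w_j=1/\alpha_j$. Multiplying $w$ by a positive constant does not affect (3.2), so we can always arrange that $\sum_j1/w_j=1$. Theorem 1 therefore says that *some even partition is supported by a weight vector*.

## 4. Proofs

### 4.1 Proof of Theorem 1

Let $S$ be the set of partitions supported by at least one weight vector. For fixed $w$, condition (3.2) says only that certain entries of $x$ vanish, and it can be met by giving each task to a processor minimizing $w_j\mu_{ij}$. There are finitely many sets of entries, so $S$ is a finite union of nonempty compact sets. Hence the length attains a minimum $y>0$ on $S$.

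Among the members of $S$ of length $y$, choose $x$ for which

$$H=\{\,j\mid L_j(x)=y\,\}$$

has the fewest elements, and let $w$ support $x$. We show that $x$ is even.

Suppose that some index lies outside $H$, and put

$$t=\min\Bigl\{\frac{w_k\mu_{ik}}{w_j\mu_{ij}}\Bigm| j\in H,\ k\notin H,\ x_{ij}>0\Bigr\}.\tag{4.1}$$

The set in (4.1) is nonempty because $y>0$, and $t\ge1$ by (3.2). Let $w'$ be obtained from $w$ by multiplying the weights with index in $H$ by $t$. Then $w'$ also supports $x$. Indeed, the inequalities (3.2) with $j\in H$ and $k\notin H$ hold by the choice of $t$, and for every other pair we have $w'_j/w'_k\le w_j/w_k$.

Now let $(i,j,k)$ attain the minimum in (4.1), so that

$$w'_k\mu_{ik}=w'_j\mu_{ij}=\min_l w'_l\mu_{il}.\tag{4.2}$$

Move a portion $\epsilon>0$ of $T_i$ from $P_j$ to $P_k$, where $\epsilon\le x_{ij}$ and $L_k(x)+\epsilon\mu_{ik}<y$. By (4.2), the new partition is supported by $w'$, so it belongs to $S$. The load of $P_j$ has fallen below $y$, the load of $P_k$ is still below $y$, and the other loads are unchanged.

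Thus either the length is less than $y$, or it equals $y$ and fewer processors attain it. Both cases contradict the choice of $x$. $\square$

### 4.2 Proof of Theorem 2

This is the familiar weighted-sum estimate (weak duality), which we write out in full.

Let $x$ be $\vec\alpha$-simple and even. All its loads are positive, so every cone contains the image of a task. If $\alpha_j$ were $0$, then $\mathcal C_j(\vec\alpha)$ would lie in the face $\xi_j=0$, which contains no image. We may therefore put $w_j=1/\alpha_j$. Every partition $z$ satisfies

$$\operatorname{length}(z)\sum_jw_j\ \ge\ \sum_jw_jL_j(z)\ =\ \sum_i\sum_jz_{ij}\,w_j\mu_{ij}\ \ge\ \sum_i\min_k w_k\mu_{ik}.\tag{4.3}$$

The first inequality is an equality exactly when $z$ is even, and the second exactly when $w$ supports $z$. Both are equalities for $z=x$. Since the right side does not depend on $z$, we get $\operatorname{length}(z)\ge\operatorname{length}(x)$. $\square$

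## 5. Applications

The duality argument in [10] also shows that every optimum partition has the stated form. This follows here without further work.

**Corollary 1.** *Let $\vec\alpha$ be any point given by Theorem 1. Then the optimum partitions are exactly those that are $\vec\alpha$-simple and even.*

**Proof.** The lower bound in (4.3) is attained by the partition of Theorem 1. So a partition $z$ is optimum if and only if both inequalities in (4.3) are equalities. $\square$

Unlike the duality argument, the proof of Theorem 1 does not depend on the loads being linear.

**Corollary 2.** *Let all $\mu_{ij}$ be positive. For each $j$, let $F_j:[0,1]^n\to\mathbf R$ be continuous and strictly increasing in each variable, with $F_j(0)=0$. Then there exist $\vec\alpha\in\mathcal A_{m-1}$ with positive coordinates and an $\vec\alpha$-simple partition $x$ for which the $m$ numbers $F_j(x_{1j},\dots,x_{nj})$ are equal.*

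**Proof.** Repeat Section 4.1 with $L_j(x)=F_j(x_{1j},\dots,x_{nj})$. The set $S$ is unchanged. The minimum $y$ exists by continuity, and it is positive because some column of every partition is nonzero. A processor of load $y$ holds part of a task, since $F_j(0)=0$, so (4.1) is defined. For small $\epsilon$, the transfer lowers $L_j$ by strict monotonicity and keeps $L_k<y$ by continuity. The same contradiction follows. $\square$

Corollary 2 asserts only existence, and makes no claim of optimality for nonlinear loads.

## 6. Conclusion

Numata's two theorems have been proved under their original assumptions. The only outside fact used is that a continuous function attains its minimum on a nonempty compact set. Minimizing over supported partitions removes the appeal to the duality theorem. It also removes the induction, the repeated equalization and the cycle arguments of the direct proofs in [10].

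The argument is an existence proof. We do not claim that repeating its local move gives a terminating algorithm for finding $\vec\alpha$.
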